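# A SEQUENTIAL QUADRATIC PROGRAMMING ALGORITHM WITH OUTDATED JACOBIANS AND AN OPTIMAL WORST-CASE GRADIENT COUNT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sequential quadratic programming (SQP) codes save work by keeping outdated constraint gradients. We determine how much can be saved in the worst case. The unit of cost is one exact evaluation of the problem functions and of one gradient of the Lagrangian. The task is to find a point where the SQP step for an $\ell_1$ penalty function with fixed parameters has length at most $\varepsilon/L$. Here $L$ and $G$ are known, penalty-weighted sums of the Lipschitz constants of the gradients and of the bounds on the $m$ constraint gradients, and $\Delta$ bounds the possible decrease of the penalty function. For $\varepsilon\le\min\{G,L\Delta/G\}$, a deterministic SQP algorithm with adjoint Broyden updates needs $O(L\Delta\varepsilon^{-2}\min\{m^{1/4},(G/\varepsilon)^{1/3}\})$ evaluations. In particular, $O(\varepsilon^{-7/3})$ evaluations suffice for any number of constraints. If the dimension is unrestricted and no constraint qualification is imposed, then no algorithm, not even a randomized one, improves this bound by more than a constant factor. Matching bounds are also proved for Jacobians measured in any Schatten norm between the Frobenius and the spectral norm.

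**Key words:** *SQP, nonlinear programming, inexact Jacobian, adjoint Broyden update, evaluation complexity, lower bound*

**Mathematics Subject Classification:** *65K05, 90C26, 90C55, 90C60*

## 1 Introduction

We study the nonlinear program

$$\begin{array}{ll}\text{minimize} & f(x)\\ x\in\mathbb R^n: & g_j(x)=0\ ,\ j\in E,\\ & g_j(x)\ge 0\ ,\ j\in I,\end{array}\tag{1.1}$$

with $m$ constraints. All functions are continuously differentiable, and none of them has to be convex.

When $f$ and $g$ come from a simulation, the expensive part of an SQP iteration is the Jacobian $J(x)$ of $g$. Dai and Schittkowski [6], following Schittkowski [17], therefore leave outdated rows in the Jacobian of the subproblem, though only for constraints which are not nearly active. They prove that arbitrarily short search directions occur, but do not bound the work. This leads to the question of the present paper: how much new derivative information does an iteration need, if all constraints may be active and everything computed earlier may be reused?

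Let $\mathcal L(x,u)\doteq f(x)-u^Tg(x)$. A *call* at $(x,u)$ returns $f(x)$, $g(x)$ and $\nabla_x\mathcal L(x,u)$ exactly. With reverse automatic differentiation, a call costs a small multiple of one simulation. The full Jacobian takes $m+1$ calls. We count calls and no other work.

Fix penalty parameters $r_j>0$ and define

$$U\doteq\{u:\ |u_j|\le r_j\text{ for all }j,\ u_j\ge0\text{ for }j\in I\}\ ,\qquad \Phi(x)\doteq\max_{u\in U}\mathcal L(x,u)\ .$$

Thus $\Phi$ is the usual $\ell_1$ penalty function. Suppose that $\nabla f$ and $\nabla g_j$ have Lipschitz constants $L_0$ and $L_j$, that $\|\nabla g_j\|\le G_j$ with $G_j>0$, and that

$$L_0+\sum_j r_jL_j\le L\ ,\qquad \sum_j r_jG_j\le G\ ,\qquad \Phi(x_0)-\inf\Phi\le\Delta\ .\tag{1.2}$$

These constants are known to the algorithm. The exact SQP step $d(x)$ is the minimizer of

$$\max_{u\in U}\big\{\mathcal L(x,u)+\nabla_x\mathcal L(x,u)^Td\big\}+\tfrac L2\|d\|^2\ .\tag{1.3}$$

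It is the ordinary SQP direction for the Hessian approximation $L\cdot\mathrm{Id}$ whenever that subproblem has multipliers in $U$. The goal is a point with

$$L\,\|d(x)\|\le\varepsilon\ .\tag{1.4}$$

We show that for $\varepsilon\le\min\{G,L\Delta/G\}$ and unrestricted $n$, the worst-case number of calls has the exact order

$$\frac{L\Delta}{\varepsilon^2}\ \min\Big\{m^{1/4},\ \Big(\frac G\varepsilon\Big)^{1/3}\Big\}\ .\tag{1.5}$$

The upper bound is attained by a deterministic algorithm. The lower bound holds for all randomized algorithms.

With full Jacobians, $O(\varepsilon^{-2})$ iterations and hence $O(m\varepsilon^{-2})$ calls suffice, see Cartis, Gould and Toint [5]. Drusvyatskiy and Paquette [8] need $O(\varepsilon^{-3})$ Jacobian-vector products up to logarithms. For nonconvex-concave minimax problems, Wu, Gu and Yang [20] prove a lower bound of order $\varepsilon^{-3}$ for deterministic zero-respecting methods. This does not contradict (1.5), because smoothness is measured there in the spectral norm. We also treat the Schatten $p$-norms, $2\le p\le\infty$, where the optimal exponent for unrestricted $m$ turns out to be $2+(p-1)/(p+1)$. The componentwise bounds (1.2) correspond to $p=2$.

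The ingredients of the algorithm have earlier sources. SQP methods which combine exact gradients of the Lagrangian with an updated Jacobian were proposed by Griewank and Walther [10]. The update we use is the adjoint Broyden update of Schlenkrich, Griewank and Walther [18]. The inner loop is an extragradient method in the form of Nemirovski [16]. Jiang, Jin and Mokhtari [11] learn a quasi-Newton matrix from rejected extragradient steps, and Doikov, Chayti and Jaggi [7] reuse old Hessians.

The closest work is that of Karmarkar, O'Carroll and Sidford [12] on matrix games. From them we take the idea that a trial step either succeeds or reduces the Frobenius error of a stored matrix by a fixed amount. Applied to each subproblem separately, this idea yields $\varepsilon^{-8/3}$. The exponent $7/3$ arises when many subproblems share one error budget, in the spirit of bounded deterioration [3].

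A rough count illustrates (1.5). After $t$ steps of length $\varepsilon/L$, a stored Jacobian is wrong by about $t\varepsilon$ in the Frobenius norm. The error has at most $(t/\theta)^2$ singular values above $\theta\varepsilon$, and removing them costs about one call each. The rest of the error can be tolerated at the price of $\theta$ inner iterations per step. If the Jacobian is renewed every $t$ steps, the average cost of a step is

$$m/t+t/\theta^2+\theta\ ,$$

which is balanced by $\theta=m^{1/4}$ and $t=\theta^3$. The zero matrix is free and is as accurate as a Jacobian of age $t=G/\varepsilon$. This gives the second term of (1.5).

The harder part is to show that this count cannot be beaten. We use a chain of hidden vectors as in Carmon et al. [4], and slow down each link by linear constraints, as do Liu, Lin and Xu [15]. Under (1.2), however, many links must share one matrix, whose order is only a constant multiple of the number of calls spent on it. The usual argument by very high dimension is then unavailable. Braverman et al. [2] handle this regime for a single regression problem. We prove a bound on each adaptive matrix-vector product, Lemma 3.1, which shows that solving many problems with the same matrix leaves the next one hard.

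Section 2 presents the algorithm and the upper bound. In Section 3, we construct test problems on which no method does better. The scope of the results is discussed in Section 4.

## 2 Analysis of an SQP Algorithm with Outdated Jacobians

Let $\mathcal P(m,L,G,\Delta)$ be the class of problems, in any dimension, which have at most $m$ constraints and satisfy (1.2). The parameters $r_j$ and the point $x_0$ are part of the problem.

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|\cdot\|_{(p)}$ for the $\ell_p$ norm of the singular values. For $2\le p\le\infty$, let $\mathcal P_p(m,L,G,\Delta)$ consist of the problems with at most $m$ constraints such that

(i) $\sum_jr_j^2\le1$, and $\nabla_x\mathcal L(\cdot,u)$ is $L$-Lipschitz for all $u\in U$,

(ii) $\|J(x)\|_{(p)}\le G$ and $\|J(x)-J(y)\|_{(p)}\le L\|x-y\|$ for all $x,y$,

(iii) $\Phi(x_0)-\inf\Phi\le\Delta$.

A problem in $\mathcal P(m,L,G,\Delta)$ can be scaled into $\mathcal P_2(m,2L,2G,\Delta)$. Put $\pi_j\doteq\frac12(r_jL_j/L+r_jG_j/G)$, and replace $g_j$ by $r_jg_j/\sqrt{\pi_j}$ and $r_j$ by $\sqrt{\pi_j}$. This leaves $\Phi$ and (1.3) unchanged, and

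$$\sum_j\pi_j\le1\ ,\qquad\sum_j(r_jL_j)^2/\pi_j\le2L^2\ ,\qquad\sum_j(r_jG_j)^2/\pi_j\le2G^2\ .$$

Throughout, $m\ge1$, $0<\varepsilon\le\min\{G,L\Delta/G\}$, and

$$\nu\doteq\frac{p+1}{p-1}\ ,\qquad\theta\doteq\min\big\{m^{1/(\nu+1)},\,(G/\varepsilon)^{1/\nu}\big\}\ ,\qquad T\doteq\frac{L\Delta}{\varepsilon^2}\ ,\tag{2.1}$$

with $\nu=1$ for $p=\infty$. Note that $1\le\theta^\nu\le G/\varepsilon\le T$. For $p=2$, the product $\theta T$ equals (1.5).

Since $d(x)$ requires the full Jacobian, the algorithm tests the residual

$$R(x,u)\doteq\Big(\|\nabla_x\mathcal L(x,u)\|^2+2L\big(\Phi(x)-\mathcal L(x,u)\big)\Big)^{1/2},\quad u\in U,\tag{2.2}$$

which takes one call. If $R(x,u)\le\varepsilon$ and $|u_j|\le r_j/2$ for all $j$, then the constraint violations, weighted by $r_j$, sum to at most $\varepsilon^2/L$, and so do the products $|u_jg_j(x)|$. In this case $(x,u)$ is an approximate Karush-Kuhn-Tucker pair.

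**Lemma 2.1.** *For all $u\in U$ we have $L\|d(x)\|\le R(x,u)$. For some $u\in U$ we have $R(x+d(x),u)\le3L\|d(x)\|$.*

*Proof.* The function (1.3) is $L$-strongly convex, equals $\Phi(x)$ at zero, and is bounded below by $\Phi(x)-R(x,u)^2/(2L)$. This gives the first claim. For the second, let $(d,u)$ be a saddle point in (1.3). Then $\nabla_x\mathcal L(x,u)=-Ld$, so that $\|\nabla_x\mathcal L(x+d,u)\|\le2L\|d\|$. Since $u$ attains the maximum in (1.3), we also have $\Phi(x+d)-\mathcal L(x+d,u)\le L\|d\|^2$. $\square$

The algorithm stores a matrix $A$ in place of the Jacobian. At an iterate $x$, write $a(u)\doteq\nabla_x\mathcal L(x,u)$. A *trial* starts from a displacement $z$ and a multiplier $v\in U$. It solves the convex piecewise quadratic subproblem

$$\min_d\ \max_{u\in U}\ \big(a(v)+A^Tv\big)^Td-u^T\big(g(x+z)+A(d-z)\big)+3L\|d\|^2+\tfrac\alpha2\|d-z\|^2-\tfrac\beta2\|u-v\|^2\tag{2.3}$$

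for its saddle point $(d,u)$. With $\Pi_U$ the projection onto $U$, it then computes

$$z^+\doteq z-\tfrac1\alpha\big(a(u)+6Ld\big)\ ,\qquad v^+\doteq\Pi_U\big(v-\tfrac1\beta g(x+d)\big)\ .\tag{2.4}$$

The trial is *accepted* if

$$\|(J(x)-A)^Tw\|\le\tau\|w\|\quad\text{for }w=u-v\text{ and for }w=u-v^+.\tag{2.5}$$

Otherwise it is *rejected*, and for a vector $w$ violating (2.5) we replace $A$ by

$$A^+\doteq A+\frac{ww^T}{\|w\|^2}\big(J(x)-A\big)\ .\tag{2.6}$$

The products $J(x)^Tw$ are differences of $a(v)$, $a(u)$ and $a(v^+)$. Hence a trial needs at most five calls.

**Algorithm 2.2.** Let $N\doteq\lceil8\theta\rceil$, $\alpha\doteq8LN$, $\beta\doteq N\varepsilon^2/(64L)$ and $\tau\doteq N\varepsilon/4$.

For $k=0,1,2,\ldots$ do:

1) If $k=0$, or if the lengths of the steps since the last restart sum to more than $\theta^\nu\varepsilon/L$, restart: let $A\doteq J(x_k)$ if $\theta^{\nu+1}=m$, and $A\doteq0$ otherwise.

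2) Let $z\doteq0$, $v\doteq0$. Perform trials at $x_k$ until $N$ of them have been accepted. After an accepted trial, replace $(z,v)$ by $(z^+,v^+)$. After a rejected one, keep $(z,v)$ and apply (2.6).

3) Let $(d_k,u_k)$ be the mean of the $N$ accepted pairs $(d,u)$. If $R(x_k,u_k)\le\varepsilon$, stop. Otherwise let $x_{k+1}\doteq x_k+d_k$.

The parameters satisfy $\tau^2=\alpha\beta/2$ and $\tau\ge2\theta\varepsilon$. In the next two lemmas, the problem belongs to $\mathcal P_p(m,L,G,\Delta)$. The first one shows that accepted trials give a sufficient decrease, however inaccurate $A$ is.

**Lemma 2.3.** *In Step 3),*

$$\Phi(x_k+d_k)+\frac{R(x_k,u_k)^2}{52L}+\frac L2\|d_k\|^2\le\Phi(x_k)+\frac{\varepsilon^2}{128L}\ .\tag{2.7}$$

*Proof.* Consider an accepted trial at $x=x_k$ and any $u'\in U$. Put $D\doteq J(x)-A$, $\hat g\doteq g(x+z)+A(d-z)$ and $w\doteq u-v^+$. The optimality conditions of (2.3) are

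$$u=\Pi_U(v-\hat g/\beta)\ ,\qquad a(v)-A^T(u-v)+6Ld+\alpha(d-z)=0\ .$$

Since $a(u)=a(v)-J(x)^T(u-v)$, we get $z^+-d=D^T(u-v)/\alpha$. By (2.5), $\alpha\|z^+-d\|^2\le\beta\|u-v\|^2$. Therefore

$$\begin{aligned}(a(u)+6Ld)^Td&=\tfrac\alpha2\big(\|z\|^2-\|z^+\|^2+\|z^+-d\|^2-\|z-d\|^2\big)\\&\le\tfrac\alpha2\big(\|z\|^2-\|z^+\|^2-\|z-d\|^2\big)+\tfrac\beta2\|u-v\|^2\ .\end{aligned}\tag{2.8}$$

We test the projection defining $u$ with $v^+$, and the one defining $v^+$ with $u'$. The sum of the two inequalities is

$$g(x+d)^T(u-u')\le\tfrac\beta2\big(\|v-u'\|^2-\|v^+-u'\|^2-\|u-v\|^2-\|w\|^2\big)+w^T\big(g(x+d)-\hat g\big)\ .\tag{2.9}$$

By (i), the function $w^Tg$ has a $2L$-Lipschitz gradient. Expanding it at $x$ and using (2.5), $\|z\|^2\le2\|d\|^2+2\|d-z\|^2$ and $\alpha\ge8L$, we obtain

$$\begin{aligned}w^T\big(g(x+d)-\hat g\big)&\le\tau\|w\|\|d-z\|+L\|d\|^2+L\|z\|^2\\&\le\tfrac\beta2\|w\|^2+\tfrac\alpha2\|d-z\|^2+3L\|d\|^2\ .\end{aligned}\tag{2.10}$$

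The same expansion for $(u-u')^Tg$ gives

$$g(x+d)^T(u-u')\ge\mathcal L(x,u')-\mathcal L(x,u)+(a(u')-a(u))^Td-L\|d\|^2\ .$$

Together with (2.8)–(2.10), this yields

$$\mathcal L(x,u')+a(u')^Td-\mathcal L(x,u)+2L\|d\|^2\le\tfrac\alpha2\big(\|z\|^2-\|z^+\|^2\big)+\tfrac\beta2\big(\|v-u'\|^2-\|v^+-u'\|^2\big).$$

Now average over the $N$ accepted trials, and let $z_N$ be the final value of $z$. We use $\|u'\|\le1$ and $\mathcal L(x+d_k,u')\le\mathcal L(x,u')+a(u')^Td_k+\frac L2\|d_k\|^2$, and maximize over $u'$. The result is

$$\Phi(x_k+d_k)-\mathcal L(x_k,u_k)+\tfrac32L\|d_k\|^2+4L\|z_N\|^2\le\frac\beta{2N}=\frac{\varepsilon^2}{128L}\ .$$

Averaging (2.4) gives $a(u_k)=-6Ld_k-8Lz_N$, so that $\|a(u_k)\|^2\le52L^2(\|d_k\|^2+4\|z_N\|^2)$. Since $\Phi(x_k)\ge\mathcal L(x_k,u_k)$, (2.7) follows. $\square$

The second lemma charges all rejections between two restarts to one budget.

**Lemma 2.4.** *At most $\theta^{\nu+1}$ trials are rejected after a restart and before the next one.*

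*Proof.* Let $D\doteq J(x_k)-A$ be the current error. At a restart, either $D=0$, or $A=0$ and $G=\theta^\nu\varepsilon$. In both cases $\|D\|_{(p)}\le\theta^\nu\varepsilon$. By (ii) and Step 1), the norms of the changes of $J$ before the next restart sum to at most $\theta^\nu\varepsilon$. For $p=\infty$, it follows that $\|D\|\le2\theta\varepsilon\le\tau$, and no trial is rejected.

Let $p<\infty$. For a unit vector $w$, the update replaces $D$ by $D^+=(\mathrm{Id}-ww^T)D$, and

$$\|D^+\|_{(p)}^p+\|D^Tw\|^p\le\|D\|_{(p)}^p\ .$$

Indeed, the left side is $\|X\|_{(p/2)}^{p/2}$, where $X$ is the mean of $DD^T$ and its conjugate by the reflection $\mathrm{Id}-2ww^T$. Let $i$ be the number of rejections since the restart. Then $(\|D\|_{(p)}^p+i\tau^p)^{1/p}$ does not increase at a rejection. When $J$ changes, this quantity grows by at most the norm of the change. Hence it never exceeds $2\theta^\nu\varepsilon$, and $i\le\theta^{(\nu-1)p}=\theta^{\nu+1}$. $\square$

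We can now state the first main result.

**Theorem 2.5.** *There is an absolute constant $C$ with the following property. Let $2\le p\le\infty$ and $0<\varepsilon\le\min\{G,L\Delta/G\}$. On every problem in $\mathcal P_p(m,L,G,\Delta)$, Algorithm 2.2 stops after at most $C\theta T$ calls with*

$$L\|d(x_k)\|\le R(x_k,u_k)\le\varepsilon\ .$$

*On $\mathcal P(m,L,G,\Delta)$, the algorithm applied to the scaled problem achieves the same with at most $C$ times (1.5) calls.*

*Proof.* By (2.7), each iteration which does not stop reduces $\Phi$ by at least $\varepsilon^2/(88L)+\frac L2\|d_k\|^2$. So there are at most $88T$ such iterations, and for them $\sum\|d_k\|^2\le2\Delta/L$. By the Cauchy-Schwarz inequality, $\sum\|d_k\|\le14T\varepsilon/L$. Hence there are at most $1+14T/\theta^\nu\le15T/\theta^\nu$ restarts.

A restart and the rejections following it cost at most $7\theta^{\nu+1}$ calls by Lemma 2.4. The accepted trials and the stopping tests cost at most $(88T+1)(5N+1)$ calls. The total is $O(\theta T)$, and Lemma 2.1 bounds $d(x_k)$.

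For the class $\mathcal P$, we run the algorithm with $p=2$ and the constants $2L$ and $2G$. Its stopping test implies the one for $L$, since (2.2) increases with $L$. $\square$

## 3 Worst-Case Test Problems

An algorithm may now choose each call as any measurable function of the earlier answers and of a random seed. Its output is counted as a last call. The letter $C$ denotes absolute constants.

Let $H$ be a symmetric $M\times M$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $1/(8M)$ on the diagonal and $1/(16M)$ above it. We need four known facts.

**(F1)** With probability tending to one as $M\to\infty$, we have $\|H\|\le1$, and the distribution function of the eigenvalues differs by at most $M^{-3/4}$ from that of the semicircle law on $[-\frac12,\frac12]$. See Erdős, Yau and Yin [9].

**(F2)** Call orthonormal vectors $v_1,v_2,\ldots$ *adaptive* if each $v_l$ is a function of $Hv_1,\ldots,Hv_{l-1}$ and of a seed independent of $H$. Given these data, the compression of $H$ to the orthogonal complement of $v_1,\ldots,v_{l-1}$ again has independent centered Gaussian entries with the variances above. This follows by induction from orthogonal invariance, see Simchowitz, El Alaoui and Recht [19].

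**(F3)** For a centered Gaussian vector $\eta$ with covariance $\Sigma\neq0$, a fixed vector $\eta_0$ and $\delta>0$,

$$\Pr\big(\|\eta\|^2>2\operatorname{tr}\Sigma+3\delta\|\Sigma\|\big)\le e^{-\delta},\qquad\Pr\big(\|\eta_0+\eta\|^2<\tfrac12\operatorname{tr}\Sigma\big)\le e^{-\operatorname{tr}\Sigma/(16\|\Sigma\|)}.$$

See Laurent and Massart [14, Lemma 1], and Anderson [1] for the shift $\eta_0$.

**(F4)** There is an absolute constant $c_K>0$ and, for each $M$, a matrix $K\in\mathbb R^{2M\times M}$ with orthonormal columns such that $c_K\|z\|\le(2M)^{-1/2}\|Kz\|_1\le\|z\|$ for all $z$. See Kashin [13].

For a large odd integer $q$, let

$$W\doteq(\mathrm{Id}+q^2H^2)^{-1}.$$

This matrix acts like a projection onto the eigenvalues of size $O(1/q)$. A random unit vector has $v^TWv$ of order $1/q$. The key lemma says that a new adaptive direction does no better, even after a number of products proportional to $M$.

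**Lemma 3.1.** *Let $M\ge80q$, and consider at most $M/4096$ adaptive vectors $v_l$. Outside an event of probability $Me^{-M/(128q)}$, the inequality $\operatorname{tr}W\ge M/(4q)$ implies*

$$v_l^TWv_l\le256/q\quad\text{for all }l.\tag{3.1}$$

*Proof.* Fix $l$ and put $v\doteq v_l$. Let $\Pi$ be the projection onto the orthogonal complement of $v_1,\ldots,v_l$, and define

$$H'\doteq(\mathrm{Id}-vv^T)H(\mathrm{Id}-vv^T)\ ,\quad\eta\doteq(\mathrm{Id}-vv^T)Hv\ ,\quad W'\doteq(\mathrm{Id}+q^2H'^2)^{-1}.$$

Then

$$\frac1{v^TWv}=\min_{y\perp v}\big\{\|v+y\|^2+q^2\|H(v+y)\|^2\big\}\ge\min_y\big\{\|y\|^2+q^2\|\eta+H'y\|^2\big\}=q^2\eta^TW'\eta\ .\tag{3.2}$$

Condition on the seed, the earlier products and $\Pi H\Pi$. This fixes $H'$ and $\eta-\Pi\eta$. By (F2), $\Pi\eta=\Pi Hv$ is then a centered Gaussian vector with covariance $\Pi/(16M)$. Applying (F3) to $W'^{1/2}\eta$, we see that the event

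$$\operatorname{tr}(\Pi W')\ge\frac M{8q}\quad\text{and}\quad\eta^TW'\eta<\frac1{256q}$$

has probability at most $e^{-M/(128q)}$. We exclude these events for all $l$.

Now let $\operatorname{tr}W\ge M/(4q)$, and assume (3.1) for all indices below $l$. The matrix $H-H'$ has rank at most two. Hence $W-W'$ has rank at most four, and its norm is at most one. Since also $v^TWv\le1$,

$$\operatorname{tr}(\Pi W')\ge\operatorname{tr}W-\sum_{i<l}v_i^TWv_i-5\ge\frac M{4q}-\frac M{16q}-5\ge\frac M{8q}\ .$$

Thus $\eta^TW'\eta\ge1/(256q)$, and (3.2) gives (3.1) for $l$. $\square$

From now on,

$$t\doteq\lceil q^\nu\rceil\ ,\qquad M\doteq a_2qt\ ,\qquad\omega\doteq6q/c_K\ ,$$

where $a_2$ is an absolute positive integer fixed below. Note that $q^2\le M$ and $t\le M$.

A *sample* consists of $H$ and $t$ independent vectors $\xi\sim N(0,\mathrm{Id}/M)$. Each $\xi$ has a spectral measure $\mu$, defined by $\int F\,d\mu=\xi^TF(H)\xi$. The sample is *regular* if $\|H\|\le1$, $\operatorname{tr}W\ge M/(4q)$, and all $t$ measures satisfy

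$$\delta/4\le\mu([-\delta,\delta])\le6\delta\quad\text{for }M^{-2/3}\le\delta\le1\ .\tag{3.3}$$

A sample is regular with probability tending to one as $q\to\infty$, uniformly in $p$. Indeed, by (F1) the number of eigenvalues in $[-\delta,\delta]$ lies between $M\delta/2$ and $3M\delta$. For $\delta=1/q$, this gives the trace bound. Given $H$, the variable $M\mu([-\delta,\delta])$ is chi-squared with that number of degrees of freedom, which is at least $M^{1/3}/2$. Chi-squared concentration and a union bound over at most $Mt$ such variables give (3.3).

For odd $j$ we use the Fejér polynomial of degree $2j-2$,

$$F_j(\lambda)\doteq\Big(\frac{\sin(j\arcsin\lambda)}{j\lambda}\Big)^2,\qquad\max\{0,1-3j^2\lambda^2\}\le F_j(\lambda)\le\min\{1,(j\lambda)^{-2}\}\ \text{ on }[-1,1].\tag{3.4}$$

The lower bound holds because the quotient is a mean of terms $\cos(l\arcsin\lambda)$ with $|l|<j$. For an odd $q_0\le q$, each $\xi$ defines

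$$b\doteq\sqrt q\,F_{q_0}(H)\xi\ ,\qquad c\doteq\sqrt q\,F_q(H)\xi\ ,\qquad Q(z)\doteq\tfrac12\|z\|^2-b^Tz+\frac\omega{\sqrt{2M}}\|KHz\|_1\ .$$

If $q_0$ is much smaller than $q$, then $b$ is much cheaper to compute than $c$. Nevertheless, every approximate minimizer of $Q$ is correlated with $c$.

**Lemma 3.2.** *There is an absolute constant $\kappa\in(0,1)$, independent of $a_2$ and $q_0$, such that for large $q$ and every regular sample*

a) $\|b\|^2\le12q/q_0$ *and* $\|c\|^2\le c^TW^{-1}c\le24$,

b) $c^Tz-\frac12\|z\|^2\ge-Q(z)$ *for all* $z$,

c) $\min Q\le-2\kappa$.

*Proof.* Integration over level sets and (3.3) give

$$\int\min\{1,(j\lambda)^{-2}\}\,d\mu\le12/j\quad\text{for }1\le j\le M^{2/3}.\tag{3.5}$$

This proves a), since $(1+q^2\lambda^2)F_q(\lambda)\le2$.

By (3.4), $|F_{q_0}(\lambda)-F_q(\lambda)|\le\min\{1,3q^2\lambda^2\}$. Hence the square of the polynomial $(F_{q_0}-F_q)/\lambda$ is at most $3q^2\min\{1,(q\lambda)^{-2}\}$. By (3.5), $b-c=Hy$ with $\|y\|\le6q$. Then $(b-c)^Tz\le6q\|Hz\|$, and (F4) gives b).

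For c), let $z\doteq F_j(H)\xi$ with $j=a_1q$ for an odd constant $a_1$. If $q$ is large, then $3j\le M^{2/3}$. By (3.4) and (3.5), $\|z\|^2\le12/j$ and $\|Hz\|^2\le12/j^3$. Both $F_{q_0}$ and $F_j$ are at least $2/3$ for $|\lambda|\le1/(3j)$. Therefore

$$b^Tz\ge\frac{\sqrt q}{27j}\ ,\qquad\omega\|Hz\|\le\frac{6\sqrt{12}}{c_K\sqrt{a_1}}\cdot\frac{\sqrt q}j\ .$$

Choose $a_1$ so that the last expression is at most $\sqrt q/(54j)$. Minimizing $Q$ over the positive multiples of $z$ gives c) with $2\kappa\doteq1/(24\cdot54^2a_1)$. $\square$

We now fix $a_2\doteq\lceil24576/\kappa\rceil$ and let $q_0$ be the largest odd integer not exceeding $q/(2a_2)$. Then $\|b\|\le C$ for large $q$.

The test problem has $P$ *phases* and $S\doteq5tP$ *stages*. Its variables are

$$x=(s,z,y_1,\ldots,y_S)\in\mathbb R\times\mathbb R^M\times(\mathbb R^{n'})^S,\qquad x_0=0\ .$$

For each phase $e=1,\ldots,P$ we draw an independent sample with matrix $H_e$. Its $t$ vectors $\xi_i$, with the resulting $b_i$ and $c_i$, are assigned to the *hard* stages $i=4te,\ldots,4te+t-1$. All other stages are *free* and have $b_i\doteq0$. If a sample is not regular, we put $H_e\doteq0$ and declare its stages free. Independently, we draw $w_1,\ldots,w_S$ uniformly from the unit sphere of $\mathbb R^{n'}$.

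We fix smooth functions of one variable as follows.

- $\varphi$ is even and nonincreasing on $[0,\infty)$. It equals 1 on $[-1,1]$ and 0 outside $(-2,2)$.
- $h\ge0$ is convex, with $h'(s)=\operatorname{sign}s$ for $|s|\ge1$.
- $\chi\ge0$ is nonincreasing, constant near 0 and zero on $[3,\infty)$, with $\chi'=-1$ on $[\frac14,2]$.
- $\gamma$ is nondecreasing. It equals 0 on $(-\infty,\kappa/2]$ and 1 on $[\kappa,\infty)$.
- $\zeta\ge0$ has a compactly supported derivative with $0\le\zeta'\le1$, and $\zeta'=1$ on $[-a_3,a_3]$.
- $\sigma$ is concave and nondecreasing. It is the identity on $[0,1]$ and constant on $[2,\infty)$.

With $\rho_i\doteq\|y_i-w_i\|$, let $\psi_i\doteq\varphi(4\rho_i)$ and $\chi_i\doteq\chi(\rho_i)$, and put $\psi_0\doteq1$, $\psi_{S+1}\doteq0$. Let $\gamma_i\doteq\gamma(c_i^Tz-\frac12\|z\|^2)$ for hard stages and $\gamma_i\doteq1$ for free ones. Finally, let $\hat z\doteq t\,\sigma(\|z\|/t)\,z/\|z\|$, so that $\hat z=z$ for $\|z\|\le t$. Define

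$$\begin{aligned}f(x)\doteq{}&\tfrac12\|z\|^2+\varepsilon_0\sum_{i=1}^S\|y_i\|^2+a_4\Big[h(s-4)-\sum_{i=1}^S\psi_i\big(4+h(s-4i)-h(s-4i-4)\big)\Big]\\&-\sum_{i=1}^S(\psi_i+\psi_{i+1})\chi_i-\sum_{i=1}^S\varphi(s-4i)\,\psi_{i-1}\big(\zeta(b_i^Tz)+\gamma_i\chi_i\big)\ ,\end{aligned}\tag{3.6}$$

$$g(x)\doteq\omega\sum_{e=1}^P\varphi\Big(\frac{s-16te}{4t}\Big)KH_e\hat z\ .\tag{3.7}$$

All $2M$ constraints are equations, and $r_j\doteq(2M)^{-1/2}$. The absolute constants $a_3$, $a_4$ and $\varepsilon_0\le1/12$ are chosen, in this order, in the proof of Lemma 3.4.

The mechanism is as follows. Once $y_1,\ldots,y_{i-1}$ have reached their hidden targets, $s$ is drawn to $4i$. There $z$ has to minimize the function $Q$ of stage $i$. This makes $\gamma_i$ positive, and only then does $\nabla f$ disclose $w_i$. Meanwhile, the motion of $s$ slowly exchanges the matrices. We call $|s-16te|<8t$ the *window* of phase $e$. The windows are disjoint.

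**Lemma 3.3.** *There is an absolute constant $L_*\ge1$ such that, for large $q$, every realization belongs to $\mathcal P_p(2M,L_*,Ct,CS)$. For $p=2$ it also belongs to $\mathcal P(2M,L_*,Ct,CS)$, with bounds $L_j$ and $G_j$ which do not depend on the realization.*

*Proof.* The second derivatives of $f$ with respect to the $y_i$ form a block tridiagonal matrix with bounded blocks. At any point, only a bounded number of terms in (3.6) have nonzero derivatives with respect to $s$ or $z$. Each has a bounded Hessian, since $\|b_i\|,\|c_i\|\le C$ and, for hard stages, $\gamma_i$ vanishes for $\|z\|\ge2\|c_i\|$. Thus $\|\nabla^2f\|\le C$. Moreover, $f\ge-CS$, $f(0)\le C$ and $g(0)=0$.

In the window of phase $e$, the function $g$ is the matrix $\omega KH_e$ applied to the map $(s,z)\mapsto\varphi((s-16te)/(4t))\,\hat z$. By scaling, the Jacobian of this map is bounded by $C$ and is $C/t$-Lipschitz in the spectral norm. Since $t\ge q^\nu$,

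$$\|\omega KH_e\|_{(p)}\le\omega M^{1/p}\le Cq(qt)^{1/p}\le Ct\ .$$

This proves the first claim. The rows of $\omega KH_e$ have norm at most $\omega$, so we may take $G_j=Cq$ and $L_j=Cq/t$. For $p=2$ we have $t=q^3$ and $\sum r_j=\sqrt{2M}\le Cq^2$, which gives the second claim. $\square$

Next we show that small residuals occur only at the end of the chain.

**Lemma 3.4.** *The constants $a_3$, $a_4$, $\varepsilon_0$ can be chosen such that, for large $q$, every pair $(x,u)$ with $u\in U$ and*

$$\|\nabla_x\mathcal L(x,u)\|\le\varepsilon_0\ ,\qquad\Phi(x)-\mathcal L(x,u)\le\varepsilon_0^2\tag{3.8}$$

*satisfies $\rho_i\le1/4$ for all $i$.*

*Proof.* First we bound $z$. By concavity of $\sigma$, we have $z^T\nabla_z(u^Tg)=\lambda\,u^Tg$ for some $\lambda\in[0,1]$. By (3.8), $u^Tg\le\varepsilon_0^2$. The last sum in (3.6) has a $z$-gradient bounded by a constant independent of $a_3$ and $a_4$. Multiplying $\nabla_z\mathcal L$ by $z$ gives $\|z\|^2\le C\|z\|+1$, and so $\|z\|\le C$. For large $q$ we conclude that $\hat z=z$ near $x$. We choose $a_3$ such that $|b_i^Tz|\le a_3$ for all $i$.

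Suppose now that $i$ is the first index with $\rho_i>1/4$. For any $l$ with $\rho_l>1/4$, consider the derivative of $\mathcal L$ with respect to $y_l$ in the direction $(y_l-w_l)/\rho_l$. The term $\varepsilon_0\|y_l\|^2$ contributes at least $2\varepsilon_0(\rho_l-1)$. All other terms are nondecreasing in $\rho_l$. Hence (3.8) forces $\rho_l<2$, so that $\chi'(\rho_l)=-1$ and

$$\psi_l+\psi_{l+1}+\varphi(s-4l)\,\psi_{l-1}\gamma_l\le3\varepsilon_0\le\tfrac14\ .\tag{3.9}$$

In particular, $\rho_{l+1}>1/4$ if $l<S$. By induction, (3.9) holds for all $l\ge i$, whereas $\psi_l=1$ for $l<i$.

The $s$-derivative of the square bracket in (3.6) is therefore

$$h'(s-4i)-\sum_{l\ge i}\psi_l\big(h'(s-4l)-h'(s-4l-4)\big)\ ,$$

and the sum lies in $[0,\frac12]$. Since $\|z\|\le C$ and $\omega\le Ct$, the $s$-derivative of the rest of $\mathcal L$ is bounded by a constant independent of $a_4$. For large $a_4$, (3.8) implies $|s-4i|\le1$. Then (3.9) gives $\gamma_i\le3\varepsilon_0$. So stage $i$ is a hard stage of some phase $e$, and $g=\omega KH_ez$ near $x$.

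The function $\gamma_i$ is nonnegative and has a bounded Hessian. Hence $\|\nabla\gamma_i\|^2\le C\gamma_i\le C\varepsilon_0$. Let $Q$ belong to stage $i$, and consider

$$Q_u(z')\doteq\tfrac12\|z'\|^2-b_i^Tz'-\omega\,u^TKH_ez'\ \le\ Q(z')\ .$$

We have $\nabla Q_u(z)=\nabla_z\mathcal L+\chi_i\nabla\gamma_i$, so that $\|\nabla Q_u(z)\|^2\le C\varepsilon_0$. Also $Q(z)-Q_u(z)=\Phi(x)-\mathcal L(x,u)$. By Lemma 3.2 c),

$$Q(z)\le Q_u(z)+\varepsilon_0^2\le\min Q_u+C\varepsilon_0\le-2\kappa+C\varepsilon_0\le-\kappa$$

if $\varepsilon_0$ is small enough. Lemma 3.2 b) now gives $\gamma_i=1$, a contradiction. $\square$

The penalty function of these problems is exact. Indeed, $\Phi$ is coercive, and at a global minimizer $d(x)=0$, so (3.8) holds by Lemma 2.1. The argument for $s$, with $i=S+1$, gives $s\ge4S+3$. There the last sum in (3.6) vanishes. Hence $z=0$, and the minimizer is feasible.

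It remains to show that each phase is expensive.

**Lemma 3.5.** *Let an algorithm make at most $B$ calls, let $n'\ge40BS$, and let $q$ be larger than an absolute constant. For each phase $e$, the following event has probability at most $1/10$: fewer than $q_0t$ calls lie in the window of phase $e$, and the output satisfies $\rho_S<1/2$.*

*Proof.* We run the algorithm against a simulator. It knows the data of the other phases, but accesses the sampled matrix $H$ of phase $e$ only through matrix-vector products. It treats this sample as if it were regular.

The simulator keeps a current stage $i$, initially $i=4te$. On entering stage $i$, it computes $b_i$ from $\xi_i$. It answers each call according to (3.6) and (3.7), but with $\gamma_i$ and all $\psi_l$, $l\ge i$, replaced by zero. These answers do not involve $c_i$, the later $b_l$ and $c_l$, or any $w_l$ with $l\ge i$. A call in the window needs the two products $Hz$ and $HK^Tu$, and other calls need none. After $q_0$ calls in the window, the simulator computes $c_i$ and enters stage $i+1$. It stops when $t$ stages are completed.

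In total, it uses at most $t(4q_0+2q)\le6M/a_2\le M/4096$ products. By Gram-Schmidt orthogonalization, these reduce to products with adaptive vectors $v_l$, where the seed comprises all randomness other than $H$. We exclude three events.

*First*, we exclude that the sample is not regular or that (3.1) fails. By Lemma 3.1, the probability of this event tends to zero as $q\to\infty$.

*Second*, let $\Pi_i$ be the projection onto the span of the vectors $v_l$ used before stage $i$ is entered. Given $H$ and the run up to that moment, $\xi_i$ is still $N(0,\mathrm{Id}/M)$. So $\Pi_ic_i$ is a centered Gaussian vector with covariance $\Sigma=\frac qM\Pi_iF_q(H)^2\Pi_i$. Suppose that $\|H\|\le1$ and that (3.1) holds for the vectors used so far. Then $F_q(H)^2\preceq2W$, and

$$\|\Sigma\|\le\frac qM\ ,\qquad\operatorname{tr}\Sigma\le\frac qM\cdot\frac{6M}{a_2}\cdot\frac{512}q\le\frac\kappa8\ .$$

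We exclude that, in this situation, $\|\Pi_ic_i\|^2>\kappa/2$ for some $i$. By (F3), the probability is at most $te^{-\kappa M/(12q)}$, which tends to zero.

*Third*, we exclude that a call made at current stage $i$ has $\rho_l<1/2$ for some $l\ge i$. Until that call, the run does not depend on $w_l$. For fixed $y$, the inequality $\|y-w_l\|<1/2$ requires $(y^Tw_l)^2>\frac34\|y\|^2$, which has probability at most $4/(3n')$. The third event therefore has probability at most $4BS/(3n')\le1/30$.

For large $q$, the three events together have probability at most $1/10$. Assume that none occurs, and consider a call in the window at stage $i$. Let $\Pi$ be the projection onto the span of all $v_l$ used up to and including this call. At most $4q_0$ of them were added in stage $i$. By (3.1) and Lemma 3.2 a), each satisfies

$$(v_l^Tc_i)^2\le(v_l^TWv_l)(c_i^TW^{-1}c_i)\le6144/q\ .$$

Hence $\|\Pi c_i\|^2\le\kappa/2+24576\,q_0/q\le\kappa$. Since $\Pi z=z$,

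$$c_i^Tz-\tfrac12\|z\|^2\le\tfrac12\|\Pi c_i\|^2\le\kappa/2\ .$$

Thus $\gamma_i$ and its gradient vanish at this call. At calls outside the window, $\varphi(s-4i)$ and its derivative vanish. At every call, $\psi_l$ and its gradient vanish for $l\ge i$.

All simulated answers are therefore the true ones, and the two runs agree until the simulator stops. If fewer than $q_0t$ calls lie in the window, the simulator does not stop before the output. Then the output has $\rho_S\ge1/2$. $\square$

This leads to the second main result.

**Theorem 3.6.** *There is an absolute constant $c_0>0$ with the following property. Let $2\le p\le\infty$ and $0<\varepsilon\le\min\{G,L\Delta/G\}$. For every randomized algorithm which makes at most $c_0\theta T$ calls, there is a problem in $\mathcal P_p(m,L,G,\Delta)$, of sufficiently large dimension, on which its output satisfies (1.4) with probability at most $1/2$. The same holds for $\mathcal P(m,L,G,\Delta)$, with (1.5) in place of $\theta T$.*

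*Proof.* Suppose first that $\theta$ is below a given absolute constant. Then we take a problem without constraints, where (1.4) reads $\|\nabla f(x)\|\le\varepsilon$. By Carmon et al. [4, Theorem 2], randomized algorithms need a fixed multiple of $L\Delta/\varepsilon^2$ evaluations to reach such a point with probability $1/2$ on all functions with $L$-Lipschitz gradient and initial gap at most $\Delta$. So we may assume that $\theta$ is large.

Consider the problem (3.6), (3.7), with $L_*$ in (1.3) and (2.2). Call an output $x$ *successful* if $L_*\|d(x)\|\le\varepsilon_0/3$. By Lemma 2.1, the point $x+d(x)$ then satisfies (3.8) for some $u$. By Lemma 3.4 and $\|d(x)\|<1/4$, a successful output has $\rho_S<1/2$.

If an algorithm makes at most $Pq_0t/2$ calls, then at least $P/2$ windows contain fewer than $q_0t$ of them. Summing the bound of Lemma 3.5 over the phases gives

$$\frac P2\Pr(\text{success})\le\frac P{10}\ .$$

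Hence there is a realization on which the algorithm succeeds with probability at most $1/5$.

Finally, we replace $f$ and $g$ by $\lambda_1f(x/\lambda_2)$ and $\lambda_1g(x/\lambda_2)$, where

$$\lambda_1\doteq\frac{9L_*\varepsilon^2}{\varepsilon_0^2L}\ ,\qquad\lambda_2\doteq\frac{3L_*\varepsilon}{\varepsilon_0L}\ .$$

Success then becomes (1.4). By Lemma 3.3, the new problem has the class parameters $(2M,\,L,\,Ct\varepsilon,\,CtP\varepsilon^2/L)$.

Let $P\doteq\lfloor c_1T/t\rfloor$, and let $q$ be the largest odd integer not exceeding $c_2\theta$. A small absolute constant $c_1$ ensures $CtP\varepsilon^2/L\le\Delta$. For $c_2\le1$, (2.1) gives

$$t\le2c_2\theta^\nu\le2c_2G/\varepsilon\le2c_2T\ ,\qquad2M\le4a_2c_2m\ .$$

A small absolute constant $c_2$ therefore ensures $2M\le m$, $Ct\varepsilon\le G$ and $P\ge1$. Since $\theta$ is large, so is $q$, and $Pq_0t/2\ge c_0\theta T$ for a suitable $c_0$. For $p=2$, the second part of Lemma 3.3 gives the statement on $\mathcal P$. $\square$

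## 4 Conclusions and Discussions

Theorems 2.5 and 3.6 determine, up to an absolute factor, how many calls are needed to make the SQP step (1.3) short. Under the bounds (1.2) and for small $\varepsilon$, an iteration needs on average $O(\min\{m^{1/4},(G/\varepsilon)^{1/3}\})$ new gradients instead of $m$, even if all constraints are active. Outdated Jacobians with rank-one corrections attain this number, and neither randomization nor any other use of the calls improves the total. For the spectral norm, the corresponding number is $\min\{m^{1/2},G/\varepsilon\}$.

The results concern stationarity of a penalty function with fixed parameters. The output is an approximate Karush-Kuhn-Tucker pair if its multipliers satisfy $|u_j|\le r_j/2$, and it may be infeasible otherwise. The test problems have many variables and violate the linear independence constraint qualification. Smaller bounds may hold in low dimension, under a uniform constraint qualification, or for a weaker stopping rule than (1.4).

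We have not counted the arithmetic for the subproblems, optimized the constants, or carried out numerical tests. The analysis also assumes exact evaluations and known bounds. It remains open whether the same order can be reached without knowing these bounds and with the noisy values that motivated [6].
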